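\documentclass[preprint,12pt,authoryear]{elsarticle}
\usepackage[utf8]{inputenc}
\usepackage{mathtools,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathbb{F}_2}
\newcommand{\RP}{\mathbb{RP}}
\newcommand{\bB}{\mathbb{B}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\bT}{\mathbb{T}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\gr}{\operatorname{gr}}
\newcommand{\Sq}{\operatorname{Sq}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\pr}{\operatorname{pr}}
\newcommand{\sw}{\operatorname{sw}}

\begin{document}

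\begin{frontmatter}

\title{Minimum Width for Deep, Narrow MLP Is Governed by Powers of Two: A Stable Homotopy Approach}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $w(n,m)$ be the least width at which deep Leaky-ReLU Multi-Layer Perceptrons (MLPs) uniformly approximate every continuous function from $[0,1]^n$ to $\R^m$.
When $m<2n$ and both dimensions are large, even its leading term has been unknown.
Let $2^j$ be the largest power of two not exceeding $n$.
We prove that
\[
\min(n,m)+2^j\le w(n,m)\le \min(n,m)+2^j+1
\]
on an explicit region that contains a positive proportion of the pairs with $m<2n$.
In particular, $w(n,n)/n$ has no limit: every number in $[11/6,2]$ is a limit point.
We also prove that, for most pairs with $m<2n$, the Whitney bound $2n+1$ is too large by an amount linear in $n$.
The same conclusions hold for ReLU and the other standard increasing activation functions, with at most two additional neurons.
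The main step is a vanishing theorem for stable cohomotopy Euler classes on double point manifolds, which removes a linear number of embedding obstructions at once.
\end{abstract}

\end{frontmatter}

\section{Introduction}
A class of neural networks has the \textit{universal approximation property} (UAP) if it is dense in a given function space.
For \textit{deep, narrow MLPs}, whose depth is unrestricted, the basic question is to find the \textit{minimum width} for the UAP in terms of the input dimension $n$ and the output dimension $m$.

For $L_p$ norms, the work started by \citet{lu} led to exact answers, all within one of $\max(n,m)$ \citep{park,cai,kim}.
The uniform norm has proved harder.
\citet{hanin} placed the minimum width of ReLU networks between $n+1$ and $n+m$.
\citet{johnson} and \citet{kidger} obtained similar bounds for other activation functions.
\citet{kim} and \citet{rochau} raised the lower bound to $\max(n,m)+1$ for $m\le 2n$.

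\citet{hwang} showed that the problem is topological.
The minimum width for Leaky-ReLU equals the least $l$ such that every continuous map $[0,1]^n\to\R^m$ is a limit of projections of embeddings into $\R^l$.
This number is denoted by $w(n,m)$.
The same paper proves $w(n,m)\le\max(2n+1,m)$ and $w(2,2)=4$, and proposes finding the optimal width in all cases.
The range $m\ge 2n$ is settled by the bounds above.
For $m<2n$, \citet{chu} used immersions of projective spaces to prove $w(n,m)=n+m$ when $m\le n\in\{2,3,4,7,8\}$; see \citet{hwangC1} for related results in the $C^1$ norm.
In topology, Akhmetiev showed that for each fixed $k$ there is an $n$ for which all maps $S^n\to S^n\subset\R^{2n-k}$ are limits of embeddings (see the survey in \citealp{melikhov}).
These results do not decide whether $w(n,n)$ is asymptotic to $2n$.

We show that it is not, and that $w(n,n)/n$ oscillates with the position of $n$ between consecutive powers of two.
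For example, $w(1024,1024)=2048$, whereas $w(1200,1200)$ is $2224$ or $2225$.
Table \ref{table:summary} compares the results with earlier ones.

This paper makes the following contributions.
\begin{itemize}
\item We determine $w(n,m)$ to within one neuron for a positive proportion of the pairs with $m<2n$. The value is $\min(n,m)+2^{\lfloor\log_2n\rfloor}$ or one more (Theorem \ref{thm:main}). On most of this region it lies below $\min(n+m,2n+1)$ by a linear amount.
\item We give an upper bound for general $(n,m)$ in terms of the binary digits of $n$ (Theorem \ref{thm:upper}). It implies that $w(n,n)=2n-o(n)$ is possible only when $n$ is asymptotic to a power of two.
\item We prove the vanishing theorem for Euler classes behind these bounds (Theorem \ref{thm:euler}).
\end{itemize}

\subsection{Organization}
Section \ref{sec:notation} fixes notation.
Subsection \ref{subsec:results} states the results, and Subsection \ref{subsec:embedding} reduces the upper bound to the vanishing of an Euler class.
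Subsections \ref{subsec:weight} and \ref{subsec:tate} build the tools for this vanishing, and Subsection \ref{subsec:upper} proves it.
Subsection \ref{subsec:lower} proves the lower bound.
Section \ref{sec:conclusion} lists what remains open.
The longer proofs of the auxiliary statements are in the appendix.

\begin{table}[t]
\caption{Bounds on the Leaky-ReLU minimum width $w=w(n,m)$ under the uniform norm. Here $2^j\le n<2^{j+1}$.}
\label{table:summary}
\vspace{8pt}
\centering\small
\begin{tabular}{|l|l|c|}
\hline
\textbf{Reference} & \textbf{Dimensions} & \textbf{Upper\,/\,lower bounds}\\
\hline\hline
\cite{johnson} & all & $w\ge n+1$\\ \hline
\cite{kim} & $n<m\le2n$ & $w\ge m+1$\\ \hline
\cite{hwang} & all & $w\le\min(n+m,\max(2n+1,m))$\\
 & $n=m=2$ & $w=4$\\ \hline
\cite{chu} & $m\le n\in\{2,3,4,7,8\}$ & $w=n+m$\\ \hline
\textbf{This paper} & $n\ge4$ & $w\ge\min(n,m)+2^j$\\
 & region \eqref{eq:region} & $w\le\min(n,m)+2^j+1$\\
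 & $m\le n$ & $w\le2n+4-\frac14\min(n-2^j,2^{j+1}-n)$\\ \hline
\end{tabular}
\end{table}

\section{Notation and Definition}\label{sec:notation}
We use the following conventions.
\begin{itemize}
\item Homology and cohomology have coefficients in $\F$, and $H$ is the corresponding Eilenberg--Mac\,Lane spectrum.
\item $\sw_i$ is the $i$-th Stiefel--Whitney class.
\item A spectrum is \textit{$v$-connective} if its homotopy groups vanish below degree $v$, and \textit{$v$-truncated} if they vanish above degree $v$.
\item Limits and tensor products of spectra are derived. A pointed space and its suspension spectrum share the same symbol.
\end{itemize}

\subsection{Deep, Narrow MLP}
An MLP with activation function $\sigma$ is a map $W_N\circ\sigma\circ\dots\circ\sigma\circ W_1$, where the $W_i$ are affine and $\sigma$ acts on each coordinate.
Its width is the largest hidden dimension.
As in \citet{hwang}, the slope of Leaky-ReLU may depend on the layer.
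We write $w_{\min}(n,m,\sigma)$ for the least width at which these maps are uniformly dense in $C(K,\R^m)$ for every compact $K\subset\R^n$.

\begin{definition}
$w(n,m)$ is the least $l\ge m$ such that, for every $f\in C([0,1]^n,\R^m)$, the map $(f,0)$ is a uniform limit of smooth embeddings $[0,1]^n\to\R^m\times\R^{l-m}$.
\end{definition}

The last $l-m$ coordinates of an embedding can be scaled down, so only the first $m$ need to be controlled.
Adding or ignoring one output coordinate therefore gives
\begin{equation}\label{eq:monotone}
w(n,m)\le w(n,m+1)\le w(n,m)+1 .
\end{equation}

\begin{lemma}[\citealp{hwang}]\label{lemma:hwang}
We have $w_{\min}(n,m,\text{Leaky-ReLU})=w(n,m)$ and $w_{\min}(n,m,\text{ReLU})\le w(n,m)+1$.
If $\sigma$ is continuous, nonpolynomial, and $C^1$ near a point where $\sigma'\ne0$, then $w_{\min}(n,m,\sigma)\le w(n,m)+2$.
If $\sigma$ is continuous and nondecreasing, then $w_{\min}(n,m,\sigma)\ge w(n,m)$.
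\end{lemma}

\subsection{Spectra with Involutions}
Let $G$ and $\Pi$ be two groups of order two.
The group $G$ will exchange the two preimages of a double point, and $\Pi$ will exchange the factors of a smash square.
Their sign representations are $\lambda$ and $\chi$, and $\mu=\lambda\otimes\chi$.
We also write $\lambda$ for the line bundle of a double cover.
For a representation $\xi$, let $a_\xi:S^0\to S^\xi$ be the inclusion of $\{0,\infty\}$ in the one-point compactification.

All actions on spectra are Borel actions.
Homotopy orbits, homotopy fixed points and the Tate construction are written $Y_{h\Pi}$, $Y^{h\Pi}$ and $Y^{t\Pi}$.
We use two standard facts \citep[Sections I.3, III.1, III.3 and IV.3]{ns}.
\begin{itemize}
\item[(T1)] The functor $(-)^{t\Pi}$ is exact, receives a map from $(-)^{h\Pi}$, and turns $a_\chi$ and $a_\mu$ into equivalences. We always identify $(S^\chi\wedge Y)^{t\Pi}$ with $Y^{t\Pi}$ by $a_\chi$.
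\item[(T2)] There is a natural, lax symmetric monoidal map $Y\to(Y\wedge Y)^{t\Pi}$, the \textit{Tate diagonal}. For a pointed space $Y$, it is the map induced by the ordinary diagonal through $(Y\wedge Y)^{h\Pi}$.
\end{itemize}
We write $\pi_*H^{t\Pi}=\F[t^{\pm1}]$ with $|t|=-1$.

\subsection{Filtered Spectra}
A filtered spectrum $\mathbb{X}$ is a sequence $\dots\to\mathbb{X}^{v+1}\to\mathbb{X}^v\to\cdots$, and $v$ is called the \textit{weight}.
We put $\gr^v\mathbb{X}=\mathbb{X}^v/\mathbb{X}^{v+1}$ and $\mathbb{X}(k)^v=\mathbb{X}^{v-k}$.
The tensor product is Day convolution, for which $\gr$ is symmetric monoidal and the Whitehead tower $\tau_{\ge*}$ is lax symmetric monoidal.
The Tate diagonal gives maps $\mathbb{X}^v\to((\mathbb{X}\otimes\mathbb{X})^{2v})^{t\Pi}$, natural in $v$, which induce the Tate diagonal on $\gr$ \citep[Appendix A]{ammn}.

We regard a graded vector space as a graded spectrum whose weight $v$ part lies in degree $v$.
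Thus $\gr\tau_{\ge*}Y=\pi_*Y$.
Such objects form an ordinary category, so natural isomorphisms between them are automatically coherent.

\section{Main Theorem}
\subsection{Problem Formulation and Results}\label{subsec:results}
By Lemma \ref{lemma:hwang}, the problem is to compute $w(n,m)$ for $m<2n$.

\begin{theorem}\label{thm:main}
Let $n=2^j+r$ with $j\ge2$ and $0\le r<2^j$.
Then $w(n,m)\ge\min(n,m)+2^j$ for every $m\ge1$.
If
\begin{equation}\label{eq:region}
5r+\max\{5(n-m),\,m-n\}\le2^j-7,
\end{equation}
then
\begin{equation}
\min(n,m)+2^j\le w(n,m)\le\min(n,m)+2^j+1 .
\end{equation}
\end{theorem}

The region \eqref{eq:region} contains $(\frac{3}{25}+o(1))4^j$ pairs for each $j$.
Taking $m=n$ and letting $r/2^j$ tend to a point of $[0,\frac15]$ gives the following consequence.

\begin{corollary}
Every number in $[11/6,2]$ is a limit point of $w(n,n)/n$.
The same holds for $w_{\min}(n,n,\sigma)/n$ when $\sigma$ is ReLU, Leaky-ReLU, sigmoid or $\tanh$.
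\end{corollary}

The upper bound in Theorem \ref{thm:main} is a special case of the next theorem.
Recall that $\binom{u+i}{i}$ is odd exactly when the binary expansions of $u$ and $i$ have no $1$ in a common position.

\begin{theorem}\label{thm:upper}
Let $n,m\ge1$. Suppose that integers $c\ge0$ and $i$ satisfy
\begin{equation}\label{eq:condition}
5c+6\le i\le2n-m-c\qquad\text{and}\qquad\binom{n-c+i}{i}\text{ is odd}.
\end{equation}
Then $w(n,m)\le2n-c+1$.
\end{theorem}

\begin{proof}[Proof of the upper bound in Theorem \ref{thm:main}]
If $m\ge n$, take $c=r$ and $i=5r+6$.
Then \eqref{eq:region} gives $i\le2n-m-c$ and $i<2^j=n-c$.
If $m<n$, take $c=r+n-m$ and $i=2^j=2n-m-c$.
Then \eqref{eq:region} gives $i\ge5c+6$ and $0\le n-c<2^j$.
In both cases \eqref{eq:condition} holds, and $2n-c=\min(n,m)+2^j$.
\end{proof}

\begin{corollary}\label{cor:general}
Let $\rho$ be the remainder of $n$ modulo $2^b$, and suppose that $2^b+\rho\le2n-m$. Then
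\begin{equation}
w(n,m)\le2n+4-\tfrac14\min(\rho,\,2^b-\rho).
\end{equation}
\end{corollary}
\begin{proof}
Put $c=\min(\rho,\lfloor(2^b-\rho-7)/4\rfloor)$.
If $c<0$, the bound $w(n,m)\le2n+1$ suffices.
Otherwise $i=2^b-1-(\rho-c)$ satisfies \eqref{eq:condition}.
\end{proof}

\begin{remark}
The choice $b=j$ gives the last line of Table \ref{table:summary}.
The corollary also gives a linear saving for most pairs with $m\le2n\le2N$.
Choose $2^b$ within a factor two of $\epsilon N$, and discard the pairs with $2n-m<2^{b+1}$ or $\min(\rho,2^b-\rho)<\epsilon2^b$.
These form a fraction $O(\epsilon)$ for large $N$.
All other pairs satisfy $w(n,m)\le(2-\epsilon^2/8)n+4$.
\end{remark}

\subsection{Euler Class to Embedding}\label{subsec:embedding}
The \textit{stable cohomotopy Euler class} of a vector bundle is the stable class of the zero section in its fibrewise one-point compactification.
For a bundle of rank $k+1$ over a finite complex of dimension less than $2k$, this class vanishes if and only if the bundle has a nowhere zero section \citep[Part II, Section 4]{crabb}.

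\begin{theorem}\label{thm:euler}
Assume \eqref{eq:condition}, and put $d=2n-m$ and $k=d-c$.
Let $M$ be a compact smooth $d$-manifold, possibly with boundary, with a line bundle $\lambda$ such that $TM\oplus m\lambda$ is stably isomorphic to $n\lambda$.
Then $(k+1)\lambda$ has a nowhere zero section.
\end{theorem}

Theorem \ref{thm:upper} follows by the double point method, as in \citet{akhmetiev}.
A map $S^n\times S^n\to\R^l\times\R^l$ is \textit{isovariant} if it commutes with the exchange of factors and the preimage of the diagonal is the diagonal.

\begin{lemma}[Criterion 1.7(a) of \citealp{melikhov}; \citealp{repovs,haefliger}]\label{lemma:criterion}
Let $2l\ge3(n+1)$ and let $f:S^n\to\R^l$ be continuous.
If $f\times f$ is a uniform limit of isovariant maps, then $f$ is a uniform limit of embeddings.
In this range the embeddings can be taken smooth.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
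Put $l=m+k+1=2n-c+1$.
Since $6c+6\le2n-m$, we have $2l\ge3(n+1)$.
Embed the cube in $S^n$ and extend the given function to $f:S^n\to\R^m\subset\R^l$.

Fix $\epsilon>0$, and choose a small $\epsilon'>0$ such that $f$ varies by less than $\epsilon$ over distances at most $\epsilon'$.
Let $U=\{(x,y)\in S^n\times S^n:\operatorname{dist}(x,y)\ge\epsilon'\}$, on which $G$ acts freely by exchange.
Approximate $f(x)-f(y)$ within $\epsilon$ by a smooth odd map $g_1:U\to\R^m$ that is transverse to $0$ on $U$ and on $\partial U$.
The tangent bundle of $U/G$ is stably $n\lambda$, so $M=g_1^{-1}(0)/G$ satisfies the hypothesis of Theorem \ref{thm:euler}.
Extending and rescaling the resulting section gives an odd map $g_2:U\to\R^{k+1}$, with $\|g_2\|<\epsilon$, that has no zero on $g_1^{-1}(0)$.

Let $R$ be the equivariant retraction of the complement of the diagonal onto $U$ that pushes nearby points apart along their geodesic. Define
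\[
\Theta(x,y)=\min\{1,\operatorname{dist}(x,y)/\epsilon'\}\,(g_1,g_2)(R(x,y)),\qquad\Theta(x,x)=0 .
\]
This map is continuous and odd, vanishes only on the diagonal, and is within $O(\epsilon)$ of $f(x)-f(y)$.
Hence $\frac12(f(x)+f(y)\pm\Theta(x,y))$ are the two components of an isovariant map within $O(\epsilon)$ of $f\times f$.
Lemma \ref{lemma:criterion} completes the proof.
\end{proof}

Here is the idea behind Theorem \ref{thm:euler}.
In ordinary cohomology, $\sw_1(\lambda)^k=0$ follows from Poincar\'e duality and the vanishing of $\Sq^i$ on classes of degree $c<i$.
This removes only the first of about $c$ successive obstructions.
To remove all of them, we replace the total Steenrod square by the Tate diagonal, and the degree by a weight that the Tate diagonal exactly doubles.

\subsection{The Weight Filtration}\label{subsec:weight}
The filtration below is modelled on the descent used by \citet{hahnwilson} to prove the Segal conjecture for the group of order two, and on the even filtration of \citet{hrw}.
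Its associated graded is a regraded form of the $E_1$-term of the May spectral sequence.

Let $\Gamma_{p,q}$ be the complete bipartite graph on $\{0,\dots,p\}$ and $\{0,\dots,q\}$.
It is a functor on $\cI=\Delta\times\Delta$.
Let $A^{p,q}=H\otimes\Gamma_{p,q}$ be the tensor of the $\mathbb{E}_\infty$-ring $H$ with this space.
By B\"okstedt's theorem, $\pi_*(H\otimes S^1)$ is polynomial on one class of degree two \citep[Section IV.4]{ns}.
That class is primitive for degree reasons, and a connected graph is equivalent to a wedge of circles.
Therefore, naturally on $\cI$,
\begin{equation}\label{eq:A}
\pi_*A=\operatorname{Sym}H_1(\Gamma),\qquad H_1(\Gamma_{p,q})=\widetilde H_0(\{0,\dots,p\})\otimes\widetilde H_0(\{0,\dots,q\}),
\end{equation}
with $H_1(\Gamma)$ in degree two.
The maps $H\to A^{p,q}$ given by different vertices are homotopic.
Thus $\pi_*(A\wedge Y)=\pi_*A\otimes H_*Y$, naturally on $\cI$ and in $Y$.

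\begin{definition}[Weight filtration]
For a spectrum $Y$, put $F^vY=\lim_{\cI}\tau_{\ge v}(A\wedge Y)$.
Put $E=\gr FS^0$, with weight $v$ part $E^v$.
A class in $\pi_{v-g}E^v$ has \textit{codegree} $g$.
\end{definition}

The functor $F$ is lax symmetric monoidal.
If $Y$ is $u$-connective, there is a natural map $Y\to F^uY=F^{u-1}Y=\cdots$.
If $Y$ is also of finite type, then
\begin{equation}
\gr FY=E\otimes_{\F}H_*Y .
\end{equation}

The classes of codegree $g$ form the $g$-th cohomology of the bicosimplicial commutative algebra \eqref{eq:A}.
This cohomology has Steenrod operations $\Sq^0,\dots,\Sq^g$, where $\Sq^0$ is induced by squaring.
The operation $\Sq^e$ doubles the weight and adds $e$ to the codegree.
The cohomology of $H_1(\Gamma)$ is a single class $\iota$ in cohomological degree two.
So $\pi_*E$ is the cohomology of the free cosimplicial commutative algebra on such a class, which is known.

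\begin{lemma}[\citealp{priddy}]\label{lemma:priddy}
$\pi_*E$ is the polynomial algebra on the classes
\[
\iota_{b,e}=(\Sq^0)^b\,\Sq^{2^{e-1}}\cdots\Sq^2\Sq^1\iota\qquad(b,e\ge0),
\]
where $\iota_{b,e}$ has weight $2^{b+e+1}$ and codegree $2^e+1$.
\end{lemma}

The next lemma says that a class lying $c$ degrees above the connectivity is detected in weight $O(c)$.

\begin{lemma}[Detection]\label{lemma:detection}
Let $Y$ be $u$-connective and of finite type.
Suppose that $y\in\pi_{u+c}Y$ maps to zero in $\pi_{u+c}(F^uY/F^{u+v}Y)$.
\begin{itemize}
\item[(a)] The Adams filtration of $y$ is at least $v/2-c$.
\item[(b)] If $H^*Y$ is free over the exterior algebra on $\Sq^1$ and $v\ge3c+3$, then $y$ has odd order.
\end{itemize}
\end{lemma}
The proof is in \ref{app:detection}.

\subsection{Inverting the Tate Diagonal}\label{subsec:tate}
For a spectrum $X$ with an action of $G\times\Pi$, define
\[
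\bB(X)=\tau_{\ge*}\big((A\wedge X)^{hG}\big),\qquad\bP(X)=\tau_{\ge*}(A\wedge X_{hG}),\qquad\bB=\bB(S^0).
\]
These are diagrams of filtered spectra on $\cI\times B\Pi$, and all tensor products of diagrams are formed pointwise.
Both $\bB(X)$ and $\bP(X)$ are modules over the commutative algebra $\bB$.
We have $\lim_\cI\bP(X)=F(X_{hG})$ and $\gr\bB=(\pi_*A)[[a]]$, where $a$ generates $H^1(BG)$ and has degree and weight $-1$.

Let $\xi$ be a virtual representation.
By the Thom isomorphism, $\bB(S^\xi)$ is pointwise free of rank one, and
\[
\bB(S^\xi)\otimes_\bB\bB(X)\simeq\bB(S^\xi\wedge X),\qquad\bB(S^\xi)\otimes_\bB\bP(X)\simeq\bP(S^\xi\wedge X).
\]
The Thom class identifies $\gr\bB(S^\xi)$ with $\gr\bB$, shifted in degree and weight by $\dim\xi$.
Also $\bB(S^\chi)=S^\chi\wedge\bB(1)$.

In $H^*(BG\times B\Pi)$ the Euler classes of $\lambda$ and $\mu$ add up to that of $\chi$.
We need a small algebra in which this relation survives.
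It is a filtered, equivariant form of the Thom spectrum over $\Omega S^2$ from \citet{mahowald79}, presented as a relative tensor product as in \citet{hilllawson}.

\begin{lemma}\label{lemma:T}
There are an $\mathbb{E}_1$-algebra $\bT$ in $\bB$-modules and module maps $\alpha:\bB(S^{\lambda-\chi})\to\bT$ and $\beta:\bB(S^{\mu-\chi})\to\bT$ with the following properties.
\begin{itemize}
\item[(a)] $\alpha a_\lambda+\beta a_\mu=a_\chi$ as maps $\bB(S^{-\chi})\to\bT$.
\item[(b)] Under the Thom identifications, $\gr\alpha$ and $\gr\beta$ are the unit of $\gr\bT$.
\item[(c)] Put $\bar E=\lim_\cI(\gr\bT\otimes_{\gr\bB}\pi_*A)$. The unit $E\to\bar E$ is equivalent to a map with trivial $\Pi$-action. On homotopy groups it is the quotient by the ideal $(\iota_{0,e}:e\ge0)$.
\end{itemize}
\end{lemma}
The proof is in \ref{app:T}.

For the rest of this subsection, let
\begin{equation}\label{eq:Z}
Z=Z'\wedge S^{u(1-\lambda)},
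\end{equation}
where $u\in\Z$ and $Z'$ is a connective spectrum of finite type with trivial $G$-action.
Let $X=Z\wedge Z$, with $G$ acting diagonally and $\Pi$ exchanging the factors.
Define the filtered $\Pi$-spectrum
\begin{equation}
\cQ=\lim_\cI\ \bT\otimes_\bB\bP(X).
\end{equation}

Put $\cM=H_*(X_{hG})$.
The submodules $\pi_*A\otimes\cM_{\le l}$ filter $\gr\bP(X)$, and $a$ acts as zero on each layer.
Hence
\begin{equation}\label{eq:layers}
\gr\cQ\text{ has an increasing filtration with layers }\bar E\otimes\cM_l\quad(l\ge0),
\end{equation}
and this filtration is finite in each weight.
It follows that $\gr^v\cQ$ is $v$-truncated and vanishes for $v<0$.
We identify $\cQ^v$ with $\cQ^0$ for $v\le0$.

A word with $e$ letters $\alpha$ and $e'$ letters $\beta$ gives maps
\begin{equation}\label{eq:word}
F^v\big((S^{e\lambda+e'\mu}\wedge X)_{hG}\big)\to S^{(e+e')\chi}\wedge\cQ^{v-e-e'} .
\end{equation}
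Left multiplication by $\alpha a_\lambda$ is a map $\cQ^v\to S^\chi\wedge\cQ^{v-1}$.
It induces
\[
s:(\cQ^v)^{t\Pi}\to(\cQ^{v-1})^{t\Pi}.
\]
Thus $\pi_*(\cQ^0)^{t\Pi}$ is a $\Z[s]$-module, on which $\beta a_\mu$ acts as $1-s$ by Lemma \ref{lemma:T}(a).
The two coordinate inclusions $S^\xi\to S^{2\xi}$ are equivariantly homotopic.
Therefore $\alpha a_\lambda$ and $a_\chi$ commute with $\alpha$, and so does their difference $\beta a_\mu$.

For $h\ge0$, put
\[
Z_h=S^{h\lambda}\wedge Z,\qquad W_h=(Z_h)_{hG},\qquad X_h=(Z_h\wedge Z_h)_{hG}=(S^{h(\lambda+\mu)}\wedge X)_{hG}.
\]
The spectrum $W_h$ is $h$-connective.
The diagonal subgroup $G\subset G\times G$ gives a $\Pi$-equivariant projection and transfer,
\[
\pr:X_h\to W_h\wedge W_h,\qquad\tr:W_h\wedge W_h\to X_h .
\]
Explicitly, let $J$ be the two-point set $(G\wr\Pi)/(G\times\Pi)$.
The two maps come from $J_+\to S^0$ and its dual $S^0\to J_+$, by smashing with $Z_h\wedge Z_h$ and taking $(G\times G)$-orbits.
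Consequently
\begin{equation}\label{eq:doublecoset}
\tr\circ\pr=1+\jmath ,
\end{equation}
where $\jmath$ is induced by the nontrivial automorphism of $J$.
This automorphism acts on $G\times\Pi$ by conjugation by a generator of $G\times1$, which exchanges $\lambda$ and $\mu$.
So $\jmath$ carries a class killed by $a_\lambda^N$ to a class killed by $a_\mu^N$.

By \eqref{eq:Z} and the Thom isomorphism, $\pr$ is injective in homology.
Since $\pr\circ\tr$ is zero in mod $2$ homology, so is $\tr$.
The cofibre sequence $X_h\to\operatorname{cofib}(\tr)\to\Sigma(W_h\wedge W_h)$ is thus short exact in homology, and $F$ takes it to a cofibre sequence.
The connecting map lifts $\tr$ to a map $F^v(W_h\wedge W_h)\to F^{v+1}X_h$.
Composing the Tate diagonal, this lift and the word $(\alpha\beta)^h$, we obtain
\begin{multline}
\Phi_h:F^{h+v}W_h\to\big(F^{2h+2v}(W_h\wedge W_h)\big)^{t\Pi}\\
\to\big(F^{2h+2v+1}X_h\big)^{t\Pi}\to(\cQ^{2v+1})^{t\Pi}.
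\end{multline}
The smash square of $a_\lambda:Z_h\to Z_{h+1}$ is $a_\lambda a_\mu$.
By naturality, for $z\in\pi_*W_h$,
\begin{equation}\label{eq:shift}
\Phi_{h+1}(a_\lambda z)=s(1-s)\,\Phi_h(z)\quad\text{in }\pi_*(\cQ^0)^{t\Pi}.
\end{equation}

The key fact is that there are no relations among the classes $\Phi_h(z)$ and $s\Phi_h(z)$, even after truncating the weight.

\begin{proposition}\label{prop:injective}
For $D\ge1$, the map
\[
(\Phi_h,\,s\Phi_h)_{h\ge0}:\ \bigoplus_{h\ge0}\big(F^hW_h/F^{h+D}W_h\big)^{\oplus2}\longrightarrow\big(\cQ^0/\cQ^{2D}\big)^{t\Pi}
\]
is an isomorphism on homotopy groups in degrees at least $D$.
\end{proposition}
The proof is in \ref{app:injective}.

\subsection{Upper Bound of $w(n,m)$}\label{subsec:upper}
\begin{proof}[Proof of Theorem \ref{thm:euler}]
Since $k\ge i>c$, we have $d<2k$.
It therefore suffices to show that the stable cohomotopy Euler class of $(k+1)\lambda$ vanishes.
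Put
\[
\kappa=m-n,\quad\kappa_\pm=\max(\pm\kappa,0),\quad n'=n+\kappa_-=d+\kappa_+,\quad N=d+1 .
\]

\medskip\noindent\textit{Step 1: duality.}
Let $\widetilde M$ be the double cover defined by $\lambda$.
Put $\cY=\widetilde M/\partial\widetilde M$ and $Y_h=(\cY\wedge S^{h\lambda})_{hG}$ for $h\in\Z$.
As virtual bundles, $-TM=\kappa\lambda-n$.
By Atiyah duality, the stable cohomotopy of $M$ twisted by $h\lambda$ is $\pi_nY_{\kappa+h}$.
If $z\in\pi_nY_\kappa$ corresponds to $1$, then the Euler class of $h\lambda$ corresponds to $a_\lambda^hz$.
We have $a_\lambda^Nz=0$, because $Y_{\kappa+N}$ is $(n+1)$-connective.
The map $a_\lambda$ is null after inverting $2$.
So it is enough to prove that $a_\lambda^{k+1}z$ has odd order.

Put $q=\kappa+k+1$ and
\[
Z=Y_q\wedge S^{-q\lambda}\wedge S^{\kappa_-(1-\lambda)},
\]
with trivial action on $Y_q$.
This has the form \eqref{eq:Z} with $Z'=\Sigma^{-q}Y_q$.
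The canonical $G$-map $\cY\wedge S^{q\lambda}\to Y_q$ gives $G$-maps
\begin{equation}\label{eq:toZ}
\cY\wedge S^{\kappa_-+(\kappa+h)\lambda}\to Z_{\kappa_++h}\qquad(h\ge0).
\end{equation}
Let $z_h\in\pi_{n'}W_{\kappa_++h}$ be the image of $a_\lambda^hz$, so that $z_{h+1}=a_\lambda z_h$.

For $h=k+1$, the map on orbits is a suspension of a section of $Y_q\wedge BG_+\to Y_q$, so it is split injective.
Hence it suffices to prove that $z_k$ has odd order.
Now
\[
W_{\kappa_++k}=\Sigma^{\kappa_-}Y_q\wedge(S^{-\lambda})_{hG}.
\]
The cohomology of the last factor has basis $a^{-1},a^0,a^1,\dots$, with $\Sq^1a^{2e-1}=a^{2e}$.
So $H^*W_{\kappa_++k}$ is free over the exterior algebra on $\Sq^1$.
Also $n'=(\kappa_++k)+c$.
Put $D=3c+3$.
By Lemma \ref{lemma:detection}(b), it remains to show that
\begin{equation}\label{eq:goal}
\text{an odd multiple of }z_k\text{ vanishes in }F^{\kappa_++k}W_{\kappa_++k}/F^{\kappa_++k+D}W_{\kappa_++k}.
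\end{equation}

\medskip\noindent\textit{Step 2: the diagonal of $\cY$.}
Here we use that $\cY$ is a space.
Its diagonal, followed by the smash square of \eqref{eq:toZ} for $h=0$, gives a $(G\times\Pi)$-map
\[
\cY\wedge S^{\kappa_-+\kappa\lambda}\to S^{\kappa_+\lambda+\kappa_-\mu-\kappa_-\chi}\wedge X,
\]
where $\Pi$ acts trivially on the source.
It takes $z$ to a class
\[
\delta\in\pi_{n'}\big((S^{\kappa_+\lambda+\kappa_-\mu-\kappa_-\chi}\wedge X)_{hG}\big)^{h\Pi}.
\]
Let $\delta'\in\pi_{n'}(X_{\kappa_+})^{t\Pi}$ be the image of $z_0$ under the maps
\[
W_{\kappa_+}\to\big((Z_{\kappa_+}\wedge Z_{\kappa_+})^{t\Pi}\big)_{hG}\to(X_{\kappa_+})^{t\Pi},
\]
the first of which is induced by the Tate diagonal of $Z_{\kappa_+}$.
By naturality, $\pr\delta'$ is the Tate diagonal of $z_0$.

By (T2), the Tate diagonal of $\cY\wedge S^{\kappa_-+\kappa\lambda}$ is, $G$-equivariantly, the diagonal of $\cY$ multiplied by $a_\chi^{\kappa_-}a_\mu^{\kappa}$.
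Negative powers make sense here by (T1), since $G$-orbits have not yet been taken.
Thus $a_\mu^{\kappa_-}\delta'=a_\mu^{\kappa_+}\delta$ in the Tate construction.
Moreover, $a_\lambda^N$ kills $\delta$ and $\delta'$, because both are obtained from $z$ by maps that commute with $a_\lambda$.

Using \eqref{eq:word}, define three classes in $\pi_{n'}(\cQ^0)^{t\Pi}$:
\[
\omega=\alpha^{\kappa_+}\beta^{\kappa_-}\delta,\qquad\phi_0=(\alpha\beta)^{\kappa_+}\delta',\qquad\phi_1=(\alpha\beta)^{\kappa_+}\jmath\,\delta'.
\]
The preceding observations and \eqref{eq:doublecoset} give
\begin{equation}\label{eq:relations}
\begin{gathered}
\Phi_{\kappa_+}(z_0)=\phi_0+\phi_1,\qquad(1-s)^{\kappa_-}\phi_0=(1-s)^{\kappa_+}\omega,\\
s^N\omega=s^N\phi_0=0,\qquad(1-s)^N\phi_1=0 .
\end{gathered}
\end{equation}

The class $s^{k-i}\omega$ comes from $\pi_{n'}(S^{(\kappa_++k-i)\chi}\wedge\cQ^0)^{h\Pi}$.
The spectrum $\cQ^0/\cQ^{2D}$ is $(2D-1)$-truncated, and homotopy fixed points preserve truncatedness.
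By \eqref{eq:condition},
\[
n'-(\kappa_++k-i)=c+i\ge6c+6=2D .
\]
Therefore
\begin{equation}\label{eq:vanish}
s^{k-i}\omega\text{ maps to zero in }\pi_{n'}(\cQ^0/\cQ^{2D})^{t\Pi}.
\end{equation}

\medskip\noindent\textit{Step 3: comparing coefficients.}
By the Chinese remainder theorem, choose $f\in\Z[s]$ with
\[
f\equiv s^{k-i}(1-s)^{-\kappa}\pmod{s^N},\qquad f\equiv0\pmod{(1-s)^N}.
\]
Put $y=s(1-s)$.
The ring $\Z[s]$ is free over $\Z[y]$ on $1$ and $s$, so we can write $f=\sum_h(b_h'+b_hs)y^h$ with integer coefficients.
By \eqref{eq:relations} and \eqref{eq:shift},
\[
s^{k-i}\omega=f(s)\,\Phi_{\kappa_+}(z_0)=\sum_h\Big(\Phi_{\kappa_++h}(b'_hz_h)+s\,\Phi_{\kappa_++h}(b_hz_h)\Big).
\]
We have $n'\ge D$.
So \eqref{eq:vanish} and Proposition \ref{prop:injective} show that $b_kz_k$ vanishes in the quotient in \eqref{eq:goal}.

It remains to compute $b_k$.
We have $f(s)-f(1-s)=(2s-1)\sum_hb_hy^h$ and $dy=(1-2s)\,ds$.
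Since $s^N$ divides $f(1-s)$ and $N>k$,
\[
b_k=-\operatorname*{Res}_{s=0}\frac{f(s)\,ds}{y^{k+1}}
=-\operatorname*{Res}_{s=0}\frac{ds}{s^{i+1}(1-s)^{\kappa+k+1}}
=-\binom{n-c+i}{i},
\]
where we used $\kappa+k=n-c$.
This number is odd by \eqref{eq:condition}, which proves \eqref{eq:goal}.
\end{proof}

\subsection{Lower Bound of $w(n,m)$}\label{subsec:lower}
The lower bound follows the Borsuk--Ulam strategy of \citet{chu}, whose test manifold $\RP^{n-1}$ immerses in $\R^n$ for only finitely many $n$.
We replace it by a manifold extracted from the construction of the elements $\eta_j$ by \citet{mahowald77}.

\begin{lemma}\label{lemma:manifold}
For $j\ge2$, there is a closed manifold $K$ of dimension $2^j-1$ that immerses in $\R^{2^j}$ and has a line bundle $\lambda$ with $\sw_1(\lambda)^{2^j-1}\ne0$.
\end{lemma}
The proof is in \ref{app:manifold}.
The double cover of $K$ need not embed in $\R^n$.
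The next lemma turns it into a target function nevertheless.

\begin{lemma}\label{lemma:realization}
Let $K$ be a closed manifold of dimension less than $n$ that immerses in $\R^n$.
Let $\widetilde K\to K$ be a double cover, with involution $u\mapsto\bar u$.
Then there are a smooth map $p:\widetilde K\to\R^n$ and a local diffeomorphism $f$ from a neighbourhood of $p(\widetilde K)$ to $\R^n$ such that, for all $u$,
\[
p(\bar u)\ne p(u)\qquad\text{and}\qquad f(p(\bar u))=f(p(u)).
\]
\end{lemma}
The proof is in \ref{app:realization}.

\begin{proof}[Proof of the lower bound in Theorem \ref{thm:main}]
By \eqref{eq:monotone}, it suffices to treat $m=n$.
Put $k=2^j-1$, and take $K$, $p$ and $f$ from Lemmas \ref{lemma:manifold} and \ref{lemma:realization}.
After shrinking its domain and rescaling, extend $f$ continuously to $[0,1]^n$.

Let $B\subset\R^n$ be a closed ball about $0$ of small radius $\epsilon$.
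For $(u,v)\in\widetilde K\times B$, let $x(u,v)$ be the point near $p(u)$ with $f(x(u,v))=f(p(u))+v$.
For small $\epsilon$, this is well defined and continuous, and $x(u,v)\ne x(\bar u,-v)$.

Suppose that $g:[0,1]^n\to\R^n\times\R^k$ is continuous and injective, with first component within $\epsilon/2$ of $f$.
Then
\[
\Theta(u,v)=g(x(u,v))-g(x(\bar u,-v))
\]
is nowhere zero and is odd under $(u,v)\mapsto(\bar u,-v)$.
So it is a nowhere zero section of $(n+k)\lambda$ over the disc bundle of $n\lambda$ on $K$.
Its first component is within $\epsilon$ of $2v$.
On the sphere bundle it is therefore homotopic, through nowhere zero sections, to $(v,0)$.
The relative mod $2$ Euler class of $(v,0)$ is the Thom class of $n\lambda$ times $\sw_1(\lambda)^k$, which is nonzero.
This contradiction gives $w(n,n)\ge n+k+1=n+2^j$.
\end{proof}

\section{Conclusion}\label{sec:conclusion}
On a region of positive density, the minimum width of deep Leaky-ReLU MLPs under the uniform norm is $\min(n,m)+2^{\lfloor\log_2n\rfloor}$ or one more.
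In contrast with the $L_p$ case, even its leading term cannot be expressed through $n$ and the ratio $m/n$ in the form $n\,\psi(m/n)$.

We have not determined $w(n,m)$ for all pairs, nor decided in general which of the two values in Theorem \ref{thm:main} occurs.
The results leave $\liminf w(n,n)/n$ between $3/2$ and $11/6$.
The constant $5$ in \eqref{eq:condition} comes from the slope $3$ in Lemma \ref{lemma:detection}(b), so a better slope there would enlarge the region \eqref{eq:region}.
The proof gives no bound on the depth needed at these widths.

\appendix
\section{Proofs}
\subsection{Proof of Lemma \ref{lemma:detection}}\label{app:detection}
\begin{proof}
Since $F^{v+1}\Sigma Y=\Sigma F^vY$, we may assume $u=0$.
Fix $p$.
The graph $\Gamma_{p,q}$ is a union of $q+1$ cones on $p+1$ points.
Hence $A^{p,\bullet}$ is the Amitsur complex of the multiplication $H^{\wedge(p+1)}\to H$.
This map has $1$-connective fibre, so
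\[
\operatorname{Tot}_q(A^{p,q}\wedge Y)=H^{\wedge(p+1)}\wedge Y .
\]

Put $Y^p=\operatorname{Tot}_q\tau_{\ge v}(A^{p,q}\wedge Y)$.
The normalized complex of $H_1(\Gamma_{p,\bullet})$ lies in degree one, so that of its $e$-th symmetric power lies in degrees at most $e$.
By \eqref{eq:A}, the Postnikov layer in degree $v'\ge v$ therefore contributes a $(v'/2)$-connective spectrum to $Y^p$.
Thus $Y^p$ is $\lceil v/2\rceil$-connective.

Let $\ell=\lceil v/2\rceil-c$, which we may assume positive.
Then $\operatorname{Tot}^{\ell-1}Y^\bullet$ is $(c+1)$-connective.
The image of $y$ comes from $F^vY=\operatorname{Tot}Y^\bullet$.
So $y$ vanishes in $\operatorname{Tot}^{\ell-1}(H^{\wedge(\bullet+1)}\wedge Y)$, which means that its Adams filtration is at least $\ell$.
This proves (a).

Under the hypothesis of (b), the vanishing theorem of \citet[Theorem 2.1]{adams} says that the Adams $E_2$-term of $Y$ is zero in stem $c$ and filtration greater than $c/2+1$.
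By (a), $y$ has filtration at least $(c+3)/2$.
It therefore has infinite filtration, and so it has odd order.
\end{proof}

\subsection{Proof of Lemma \ref{lemma:T}}\label{app:T}
\begin{proof}
\textit{Step 1: a projective plane.}
The projective plane of the representation $1\oplus\lambda\oplus\chi$ has three fixed points $[1]$, $[\lambda]$ and $[\chi]$.
Take $[1]$ as base point.
The lines from $[1]$ to $[\chi]$, from $[1]$ to $[\lambda]$, and from $[\lambda]$ to $[\chi]$ are copies of $S^\chi$, $S^\lambda$ and $S^\mu$, each based at its first point.
The reduced suspension spectrum of a space $U$ is the fibre of $U_+\to S^0$, so all three lines give stable equivariant maps to $\RP^2$.
Their composites with $a_\chi$, $a_\lambda$ and $a_\mu$ are
\[
[\chi]-[1],\qquad[\lambda]-[1],\qquad[\chi]-[\lambda].
\]

Put $T_1=S^{-\chi}\wedge\RP^2$.
The three lines give a unit $S^0\to T_1$ and maps $\alpha:S^{\lambda-\chi}\to T_1$ and $\beta:S^{\mu-\chi}\to T_1$, with $\alpha a_\lambda+\beta a_\mu=a_\chi$.
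Nonequivariantly, $T_1$ is the mod $2$ Moore spectrum, and all three maps are the inclusion of the bottom cell.
Collapsing the first line leaves $S^{\lambda+\mu}$.
So $T_1$ is the cofibre of a map
\[
\eta:L=S^{\lambda+\mu-\chi-1}\to S^0
\]
of underlying degree $\pm2$.

\medskip\noindent\textit{Step 2: $\eta$ has weight two.}
Put $\mathcal{K}=\lim_\cI\bB(L^{-1})$.
Homotopy classes of module maps $\bB(L)(v)\to\bB$ form the group $\pi_0(\mathcal{K}^v)^{h\Pi}$.
We have
\begin{equation}\label{eq:grB}
\gr^v\mathcal{K}\simeq\lim_\cI\gr^v\bB=\prod_{l\ge0}\Sigma^{-l}E^{v+l}.
\end{equation}
By Lemma \ref{lemma:priddy}, all classes of positive weight in $\pi_*E$ have codegree at least two.
Thus $\gr^1\mathcal{K}$ is $(-1)$-truncated, and $\gr^0\mathcal{K}$ is $0$-truncated with $\pi_0=\F$.
It follows that $\pi_0(\mathcal{K}^0/\mathcal{K}^2)^{h\Pi}$ embeds in $\F$.
The image of $\bB(\eta)$ there is the underlying degree mod $2$, which is zero.
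Hence $\bB(\eta)$ factors through a map
\[
\tilde\eta:\mathbb{L}=\bB(L)(2)\to\bB .
\]

Base change along $\bB\to\tau_{\ge*}A$ turns $\tilde\eta$ into a lift of $\pm2$ to $\pi_0F^2S^0$.
Since $2$ has Adams filtration one, Lemma \ref{lemma:detection}(a) shows that it does not lift to $F^3S^0$.
So the image of $\tilde\eta$ in $\pi_0E^2=\F\iota$ is $\iota$.

\medskip\noindent\textit{Step 3: the algebra, and (c).}
Let $\operatorname{Fr}(\mathbb{L})$ be the free $\mathbb{E}_2$-algebra on $\mathbb{L}$ in $\bB$-modules.
It has two augmentations, defined by $\tilde\eta$ and by $0$.
Using one on each side, put
\[
\bT=\bB\otimes_{\operatorname{Fr}(\mathbb{L})}\bB .
\]
This is a bar construction of $\mathbb{E}_2$-algebras, hence an $\mathbb{E}_1$-algebra.

The construction commutes with $\gr$ and with base change.
Therefore
\[
\gr\bT\otimes_{\gr\bB}\pi_*A\simeq\pi_*A\otimes_R\F ,
\]
where $R$ is the free graded $\mathbb{E}_2$-algebra over $\F$ on a class $x$ of degree $0$ and weight $2$, and $x\mapsto\iota$.
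Because $E^2$ is concentrated in degree $0$, the class $\iota$ has a unique $\Pi$-equivariant refinement.
So the $\Pi$-action on this whole description is trivial.
In each weight the normalized bar construction is finite, so it commutes with $\lim_\cI$.
Thus $\bar E=E\otimes_R\F$.

By \citet{clm}, $\pi_*R=\F[x,Q_1x,Q_1Q_1x,\dots]$, where $Q_1$ is the cup-one square.
On a class of codegree $g$ in $\pi_*E$, this operation is $\Sq^{g-1}$.
So $Q_1^ex$ maps to $\iota_{0,e}$.
By Lemma \ref{lemma:priddy}, $\pi_*E$ is free over $\pi_*R$, and (c) follows.

\medskip\noindent\textit{Step 4: the maps, and (a), (b).}
The composite of $\tilde\eta$ with the unit of $\bT$ is null.
So the unit extends over $\bT_1=\operatorname{cofib}(\tilde\eta)$.
The cofibre of $\bT_1^v\to(A\wedge T_1)^{hG}$ is the cofibre of a map
\[
\tau_{\le v-3}(A\wedge L)^{hG}\to\tau_{\le v-1}A^{hG},
\]
and so it is $(v-1)$-truncated.
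Hence $\tau_{\ge v}\bT_1^v=\bB(T_1)^v$, and we obtain unital maps $\bB(T_1)\to\bT_1\to\bT$.
Composing them with $\bB(\alpha)$ and $\bB(\beta)$ defines $\alpha$ and $\beta$.
Property (a) follows from Step 1.

Finally, $\gr\alpha$ and $\gr\beta$ come from $\pi_0(\lim_\cI\gr^0\bT_1)^{h\Pi}$.
In the cofibre sequence
\[
\lim_\cI\gr^0\bB\to\lim_\cI\gr^0\bT_1\to\Sigma\lim_\cI\gr^{-2}\bB ,
\]
the last term is $(-1)$-truncated.
By \eqref{eq:grB}, the group in question is therefore $\F$, generated by the unit.
After base change to $\tau_{\ge*}A$ and forgetting $\Pi$, both $\alpha$ and $\beta$ become the unit, which is nonzero on $\gr^0$.
This proves (b).
\end{proof}

\subsection{Proof of Proposition \ref{prop:injective}}\label{app:injective}
We compare leading terms of polynomial generators, in the spirit of the five halves theorem of \citet{boardman}.
\begin{proof}
\textit{Step 1: the coefficients.}
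The Tate diagonal followed by multiplication is a ring map $\varphi:\pi_*E\to(\pi_*E)[t^{\pm1}]$ that doubles weights.
It sends a class to its equivariant square, so it is the total Steenrod operation:
\[
\varphi(x)=\sum_g\Sq^g(x)\,t^{v-g}\qquad\text{for $x$ of weight $v$}.
\]
The class $\Sq^g\iota_{b,e}$ has codegree $2^e+1+g$, where $0\le g\le2^e+1$.
By Lemma \ref{lemma:priddy}, it is decomposable unless $g=0$ or $g=2^e$.
Hence, with $v=2^{b+e+1}$,
\[
\varphi(\iota_{b,e})\equiv t^{v}\iota_{b+1,e}+t^{v-2^e}\iota_{b,e+1}\pmod{\text{decomposables}}.
\]
By Lemma \ref{lemma:T}(c), $\pi_*\bar E$ is polynomial on the classes $\iota_{b+1,e}$ with $b,e\ge0$.
For fixed $b+e$, the formula is triangular with respect to $e$ and has invertible diagonal entries.
So $\varphi$ induces an isomorphism of polynomial algebras over $\F[t^{\pm1}]$, that is, isomorphisms
\begin{equation}\label{eq:frobenius}
\bar\varphi:(\pi_*E^v)[t^{\pm1}]\xrightarrow{\ \cong\ }(\pi_*\bar E^{2v})[t^{\pm1}].
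\end{equation}
Also, $\bar E$ vanishes in odd weights.

\medskip\noindent\textit{Step 2: the homology.}
Write $W=W_0$, and write $\widehat H$ for the total Tate cohomology of $\Pi$.
We claim that each of the following maps is an isomorphism:
\begin{equation}\label{eq:homology}
(H_lW)[t^{\pm1}]\to\widehat H\big(H_{2l}(W\wedge W)\big)\xrightarrow{\ \partial\ }\widehat H(\cM_{2l+1})\xrightarrow{\ a\ }\widehat H(\cM_{2l}).
\end{equation}
The first sends $y$ to $[y\otimes y]$.
It is an isomorphism because the off-diagonal tensors of a basis span a free $\F[\Pi]$-module.
For the same reason, the odd-degree part of any tensor square is free.

The second is the connecting map of
\[
0\to\cM_{2l+1}\to H_{2l+1}(\operatorname{cofib}(\tr))\to H_{2l}(W\wedge W)\to0 .
\]
The cofibre of $S^0\to J_+$ is a virtual representation sphere of dimension zero.
By the Thom isomorphism, the middle term is therefore $H_{2l+1}(W\wedge W)$, which is free.

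For the third, $a:\cM_{2l+1}\to\cM_{2l}$ is onto by \eqref{eq:Z}, as is $a$ in every degree.
By the Gysin sequence its kernel is $H_{2l+1}(Z\wedge Z)$, which is free.
This proves the claim.

\medskip\noindent\textit{Step 3: the graded pieces.}
Let $x\in\pi_*E^{v-l}$ and $y\in H_lW$.
The map $\gr^vFW\to(\gr^{2v+1}\cQ)^{t\Pi}$ induced by $\Phi_0$ sends $x\otimes y$ to the image of
\[
\varphi(x)\otimes\partial[y\otimes y]\in\pi_*(E\otimes\cM_{2l+1})^{t\Pi}
\]
under the unit $E\otimes\cM\to\gr\cQ$.
This class comes from stage $2l+1$ of the filtration \eqref{eq:layers}.
Its image in the corresponding layer is $\bar\varphi(x)\otimes\partial[y\otimes y]$.
By \eqref{eq:frobenius} and \eqref{eq:homology}, we get an isomorphism
\[
(\pi_*E^{v-l}\otimes H_lW)[t^{\pm1}]\cong\pi_*(\bar E^{2v-2l}\otimes\cM_{2l+1})^{t\Pi}.
\]
The layers of even index vanish in weight $2v+1$.
Induction on $l$ now shows that $\Phi_0$ induces an isomorphism
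\begin{equation}\label{eq:odd}
(\pi_*\gr^vFW)[t^{\pm1}]\cong\pi_*(\gr^{2v+1}\cQ)^{t\Pi}.
\end{equation}

By Lemma \ref{lemma:T}(b), $s$ acts on $\gr\cQ$ as $a$, up to a power of $t$.
The same argument, with the last map of \eqref{eq:homology}, shows that $s\Phi_0$ induces an isomorphism
\begin{equation}\label{eq:even}
(\pi_*\gr^vFW)[t^{\pm1}]\cong\pi_*(\gr^{2v}\cQ)^{t\Pi}.
\end{equation}

By Lemma \ref{lemma:T}(b) again, $(\alpha\beta)^h$ acts on $\gr$ by the Thom isomorphism.
So under $\gr^{h+v}FW_h\simeq\Sigma^h\gr^vFW$, the map induced by $\Phi_h$ is $t^{-h}$ times the map induced by $\Phi_0$.
The sum over $h\ge0$ is thus the restriction of \eqref{eq:odd} or \eqref{eq:even} to nonpositive powers of $t$.
It is injective on homotopy groups.
Since $\gr^vFW$ is $v$-truncated, its cofibre is $(v-1)$-truncated.

\medskip\noindent\textit{Step 4: conclusion.}
Filter the source by
\[
\bigoplus_{h\ge0}\big(F^{h+\lfloor g/2\rfloor}W_h\oplus F^{h+\lceil g/2\rceil}W_h\big),\qquad0\le g\le2D .
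\]
The map $(\Phi_h,s\Phi_h)$ takes stage $g$ to $(\cQ^g)^{t\Pi}$.
On the successive quotients it induces the maps of Step 3, with $v\le D-1$.
So the cofibre of the map in the proposition is $(D-2)$-truncated, and the proposition follows.
\end{proof}

\subsection{Proof of Lemma \ref{lemma:manifold}}\label{app:manifold}
\begin{proof}
Put $N=2^{j-1}$.
We use the following classical facts.
\begin{itemize}
\item $H_*(\Omega^2S^3)=\F[y_1,y_2,\dots]$ with $|y_e|=2^e-1$, and $y_e$ suspends to the generator of $H_{2^e}(\Omega S^3)$ \citep{clm}.
\item $\Omega^2S^3$ has a stable summand $D_N$ with bottom class $y_1^N$ and with $H_{2N-1}D_N=\F y_j$ \citep{snaith}.
\item At the prime $2$, $\Sigma^{-N}D_N$ is the Brown--Gitler spectrum $B(N/2)$ \citep{brownpeterson}. Consequently, for every space $U$, the map $\pi_{2N}(D_N\wedge U)\to H_NU$ given by the bottom class is onto \citep{browngitler}.
\end{itemize}

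Choose $\gamma\in\pi_{2N}(D_N\wedge\RP^\infty)$ mapping to the generator of $H_N\RP^\infty$.
Let $x$ generate $H^1\RP^\infty$.
The adjoint of $\gamma$, a map from the dual of $\Sigma^{-2N}D_N$ to $\RP^\infty$, is nonzero on $x^N=\Sq^{N/2}\cdots\Sq^1x$.
It is therefore nonzero on $x$.
So the slant product of the Hurewicz image of $\gamma$ with $x$ is $y_j$.

Represent $\gamma$ by a closed, stably framed $2N$-manifold mapping to $\Omega^2S^3\times\RP^\infty$.
Let $\nu$ be the line bundle pulled back from $\RP^\infty$, and let $K_0$ be the zero set of a generic section of $\nu$.
Then $TK_0\oplus\nu$ is stably trivial, and the fundamental class of $K_0$ maps to $y_j$.

Extend the Hopf bundle $S^2\to BU$ to a loop map $\Omega S^3\to BU$.
Its pullback to $(S^2)^N$ is the sum of the $N$ Hopf bundles, so its class $\sw_{2N}$ is nonzero.
Pull it back along $K_0\times S^1\to\Sigma\Omega^2S^3\to\Omega S^3$.
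We get a real bundle $\xi$ of some rank $l$, trivial over $K_0\times\{*\}$, with $\sw_{2N}(\xi)[K_0\times S^1]=1$.

Let $\lambda$ be the tautological line bundle on $\RP^{l-1}$.
The bundle $\lambda\otimes\xi$ on $K_0\times S^1\times\RP^{l-1}$ has a tautological nowhere zero section over $K_0\times\{*\}\times\RP^{l-1}$.
Extend it generically, and let $K$ be the zero set.
Then $K$ is closed of dimension $2N-1$, and
\[
\sw_1(\lambda)^{2N-1}[K]=\sum_e\sw_1(\lambda)^{2N-1+l-e}\,\sw_e(\xi)\,[K_0\times S^1\times\RP^{l-1}]=1,
\]
since only $e=2N$ contributes.

The manifold $K$ lies over $K_0\times(S^1\setminus\{*\})$, where $\xi$ is trivial.
Thus on $K$ we have
\[
TK\oplus l\lambda\cong TK_0\oplus\R\oplus T\RP^{l-1}\cong TK_0\oplus l\lambda .
\]
So $TK\oplus\nu$ is stably trivial.
Its rank exceeds $\dim K$, so it is trivial.
By the theorem of \citet{hirsch}, $K$ immerses in $\R^{2N}$.
\end{proof}

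\subsection{Proof of Lemma \ref{lemma:realization}}\label{app:realization}
We use the following form of the relative Smale--Hirsch theorem \citep[Section 7.2]{eliashberg}.
Let $B'\subset B$ be compact subsets of a submanifold of positive codimension in $\R^n$.
Let $f$ be a local diffeomorphism to $\R^n$ defined near $B'$, and let $\Lambda:B\to GL(n)$ be a continuous extension of $df|_{B'}$.
Then the germ of $f$ along $B'$ extends to a local diffeomorphism near $B$, with $df|_B$ homotopic to $\Lambda$ relative to $B'$.
This follows from the usual statement for polyhedra by enlarging $B'$ and $B$ inside the submanifold.

\begin{proof}
\textit{Step 1: the map $p$.}
Thicken $K$ by its normal bundle, so that the immersion becomes a local diffeomorphism.
Compose it with the double cover of the thickening, and let $p$ be a generic $C^1$-small perturbation of the result.
For $u\in\widetilde K$, transporting the involution by $p$ gives a germ of diffeomorphism $\gamma_u$ from $p(u)$ to $p(\bar u)$.
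Its derivative is as close to the identity as we wish.

Form a graph with vertex set $P=p(\widetilde K)$, and with one edge from $p(u)$ to $p(\bar u)$ for each point $\{u,\bar u\}$ of $K$.
By multijet transversality, the walks with $e$ distinct edges form a manifold of dimension
\[
e\dim K-(e-1)n\le n-e,
\]
and the closed ones form a manifold of dimension $e\dim K-en<0$.
So the graph has no loops or cycles, and its paths have at most $n$ edges.
In particular, $p(\bar u)\ne p(u)$.
Each vertex has finite valence, because $p$ immerses the compact manifold $\widetilde K$.
Hence all components are finite trees.

\medskip\noindent\textit{Step 2: the space of components.}
Consider a component with $e$ edges.
Its vertices have arbitrarily small disjoint neighbourhoods $O_0,\dots,O_e$ in $\R^n$ that are identified with each other by the maps $\gamma_u$ of its edges.
By compactness, if these are small enough, every edge with an endpoint in $O=\bigcup O_b$ is given by one of these identifications.
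So $O\cap P$ is a union of components, each a copy of a subtree of the given one.

It follows that the space $\bar P$ of components is compact and Hausdorff, hence metrizable.
The subset $\bar P_e$ of components with at least $e$ edges is closed, and it is empty for large $e$.

A \textit{solution} over a closed subset of $\bar P$ is a germ of a local diffeomorphism $f$ along its preimage, such that $f\circ\gamma_u=f$ as germs for all edges there.
This condition is open in $u$.
So a solution over a closed set is also a solution over some neighbourhood of it.
We need a solution over $\bar P$.

A \textit{formal solution} is a continuous map $\Lambda:P\to GL(n)$ with $\Lambda(p(\bar u))\,d\gamma_u=\Lambda(p(u))$ for all $u$.
Formal solutions are the sections of a bundle over $\bar P$ with fibre $GL(n)$, trivialized over the image of each $O$ by transport to $O_0$.
The derivative of this transport is a product of at most $n$ matrices close to the identity.
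It is thus a local formal solution with $\|\Lambda-I\|<1$.
A partition of unity on $\bar P$ gives a global one.

\medskip\noindent\textit{Step 3: induction.}
We construct, by downward induction on $e$, a solution $f$ over $\bar P_e$ and a global formal solution $\Lambda$ that equals $df$ there.
Suppose this is done for $e+1$.
After a small deformation of $\Lambda$, it holds over a closed neighbourhood of $\bar P_{e+1}$.

The rest of $\bar P_e$ is covered by finitely many compact subsets of $\bar P_e\setminus\bar P_{e+1}$, each lying in the image of a set $O$ chosen for a component with exactly $e$ edges.
The preimage of such a compact set consists of $e+1$ copies of a compact set $B\subset O_0$, and $B$ lies in one sheet of $p(\widetilde K)$.
A solution over it is simply a germ of a local diffeomorphism along $B$.

Treat these compact sets one at a time.
The Smale--Hirsch theorem extends the solution already constructed over the next set, with $df$ homotopic to $\Lambda$.
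The homotopy extension property for sections then lets us deform $\Lambda$ to agree with $df$ there.
This completes the induction.
Since $\bar P_1=\bar P$, we obtain the required $f$.
\end{proof}

\begin{thebibliography}{99}
\bibitem[Adams(1966)]{adams} Adams, J.F., 1966. A periodicity theorem in homological algebra. Proc. Cambridge Philos. Soc. 62, 365--377.
\bibitem[Akhmetiev and Melikhov(2017)]{akhmetiev} Akhmetiev, P.M., Melikhov, S.A., 2017. Projected and near-projected embeddings. arXiv:1711.03520.
\bibitem[Antieau et al.(2022)]{ammn} Antieau, B., Mathew, A., Morrow, M., Nikolaus, T., 2022. On the Beilinson fiber square. Duke Math. J. 171.
\bibitem[Boardman(1967)]{boardman} Boardman, J.M., 1967. On manifolds with involution. Bull. Amer. Math. Soc. 73, 136--138.
\bibitem[Brown and Gitler(1973)]{browngitler} Brown, E.H., Gitler, S., 1973. A spectrum whose cohomology is a certain cyclic module over the Steenrod algebra. Topology 12, 283--295.
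\bibitem[Brown and Peterson(1978)]{brownpeterson} Brown, E.H., Peterson, F.P., 1978. On the stable decomposition of $\Omega^2S^{r+2}$. Trans. Amer. Math. Soc. 243, 287--298.
\bibitem[Cai(2023)]{cai} Cai, Y., 2023. Achieve the minimum width of neural networks for universal approximation. ICLR. arXiv:2209.11395.
\bibitem[Chu and Weinkove(2026)]{chu} Chu, B., Weinkove, B., 2026. The minimal width of neural networks and immersions of real projective space. arXiv:2610.20229.
\bibitem[Cohen et al.(1976)]{clm} Cohen, F.R., Lada, T.J., May, J.P., 1976. The Homology of Iterated Loop Spaces. Lecture Notes in Math. 533, Springer.
\bibitem[Crabb and James(1998)]{crabb} Crabb, M., James, I., 1998. Fibrewise Homotopy Theory. Springer.
\bibitem[Eliashberg and Mishachev(2002)]{eliashberg} Eliashberg, Y., Mishachev, N., 2002. Introduction to the $h$-Principle. Amer. Math. Soc.
\bibitem[Haefliger(1961)]{haefliger} Haefliger, A., 1961. Plongements diff\'erentiables de vari\'et\'es dans vari\'et\'es. Comment. Math. Helv. 36, 47--82.
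\bibitem[Hahn et al.(2022)]{hrw} Hahn, J., Raksit, A., Wilson, D., 2022. A motivic filtration on the topological cyclic homology of commutative ring spectra. arXiv:2206.11208.
\bibitem[Hahn and Wilson(2021)]{hahnwilson} Hahn, J., Wilson, D., 2021. Real topological Hochschild homology and the Segal conjecture. Adv. Math. 387.
\bibitem[Hanin and Sellke(2017)]{hanin} Hanin, B., Sellke, M., 2017. Approximating continuous functions by ReLU nets of minimal width. arXiv:1710.11278.
\bibitem[Hill and Lawson(2021)]{hilllawson} Hill, M.A., Lawson, T., 2021. $E_k$-pushouts and $E_{k+1}$-tensors. Preprint.
\bibitem[Hirsch(1959)]{hirsch} Hirsch, M.W., 1959. Immersions of manifolds. Trans. Amer. Math. Soc. 93, 242--276.
\bibitem[Hwang(2023)]{hwang} Hwang, G., 2023. Minimum width for deep, narrow MLP: a diffeomorphism approach. arXiv:2308.15873. Published in NeurIPS 2025.
\bibitem[Hwang(2025)]{hwangC1} Hwang, G., 2025. Optimal minimum width for the universal approximation of continuously differentiable functions by deep narrow MLPs. NeurIPS.
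\bibitem[Johnson(2019)]{johnson} Johnson, J., 2019. Deep, skinny neural networks are not universal approximators. ICLR. arXiv:1810.00393.
\bibitem[Kidger and Lyons(2020)]{kidger} Kidger, P., Lyons, T., 2020. Universal approximation with deep narrow networks. COLT, 2306--2327.
\bibitem[Kim et al.(2024)]{kim} Kim, N., Min, C., Park, S., 2024. Minimum width for universal approximation using ReLU networks on compact domain. ICLR. arXiv:2309.10402.
\bibitem[Lu et al.(2017)]{lu} Lu, Z., Pu, H., Wang, F., Hu, Z., Wang, L., 2017. The expressive power of neural networks: a view from the width. NeurIPS.
\bibitem[Mahowald(1977)]{mahowald77} Mahowald, M., 1977. A new infinite family in ${}_2\pi_*^s$. Topology 16, 249--256.
\bibitem[Mahowald(1979)]{mahowald79} Mahowald, M., 1979. Ring spectra which are Thom complexes. Duke Math. J. 46, 549--559.
\bibitem[Melikhov(2002)]{melikhov} Melikhov, S.A., 2002. On maps with unstable singularities. Topology Appl. 120. arXiv:math/0101047.
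\bibitem[Nikolaus and Scholze(2018)]{ns} Nikolaus, T., Scholze, P., 2018. On topological cyclic homology. Acta Math. 221, 203--409.
\bibitem[Park et al.(2021)]{park} Park, S., Yun, C., Lee, J., Shin, J., 2021. Minimum width for universal approximation. ICLR. arXiv:2006.08859.
\bibitem[Priddy(1973)]{priddy} Priddy, S., 1973. Mod $p$ right derived functor algebras of the symmetric algebra functor. J. Pure Appl. Algebra 3, 337--356.
\bibitem[Repov\v{s} and Skopenkov(1998)]{repovs} Repov\v{s}, D., Skopenkov, A.B., 1998. A deleted product criterion for approximability of maps by embeddings. Topology Appl. 87, 1--19.
\bibitem[Rochau et al.(2024)]{rochau} Rochau, D., Chan, R., Gottschalk, H., 2024. New advances in universal approximation with neural networks of minimal width. arXiv:2411.08735.
\bibitem[Snaith(1974)]{snaith} Snaith, V.P., 1974. A stable decomposition of $\Omega^nS^nX$. J. London Math. Soc. (2) 7, 577--583.
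\end{thebibliography}

\end{document}
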